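# The Price of the Header: Bit Complexity of Stateless Compressive Data Collection over Random Routes

Claude

*Autonomous unpublished manuscript*

*Abstract*—**In compressive data collection, a packet sums readings along a random route and its header tells the sink which nodes it met. This paper asks how many bits must reach the sink when the header is paid for. We allow arbitrary coding within a packet, but no feedback and no node memory between packets. Consider $N$ nodes, each visited with probability $\pi$ under one of three natural route laws, and a sparsifying basis known only to the sink. For $N^{\delta}\le1/\pi\le K$, $K/\epsilon\le N^{1-\delta}$ and $\epsilon\le 1/16$, recovering $K$-sparse unit vectors with mean squared error $\epsilon$ takes $\Theta((K/\epsilon)\log^2N)$ bits. Forwarding sampled raw readings attains this bound, so summation saves at most a constant factor. For coefficients decaying as $i^{-\alpha}$ with $\alpha>1/2$, the $K$-term error level costs $\Theta(K^{2\alpha}\log^2N)$ bits in the corresponding range. Under two of the three laws, $O(K\log^3N)$ bits would suffice if the routes were free. In layered networks, a polynomial gap also holds for sparse data in a public Haar basis.**

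## I. Introduction

Compressive sensing promises that the traffic of a wireless sensor network (WSN) can scale with the sparsity of its data. On a fixed routing tree, the sink knows which readings enter each sum [2]. Wireless links are unreliable, however, and the CDC scheme of Liu *et al.* [1] therefore computes the sums along opportunistic routes. The measurement matrix is then chosen by the channel, so each packet carries a list of the nodes it has visited.

The analysis in [1] counts measurements, as does the related literature [3]–[7]. Yet a measurement is one number, while its header has an entry for every hop. One might hope to hash the list, abbreviate it, or let the sink infer it from the sparsity of the data. *How much of its route must a packet remember, and is in-network compression still useful once this is paid for?* We know of no earlier answer.

***Main Contributions***: We study *stateless* schemes, in which each packet depends only on its own route and the readings along it. A scheme is *universal* if only the sink uses the sparsifying basis. CDC has both properties.

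Firstly, we prove that on unpredictable routes, the total sensitivity of a packet to randomly signed readings is bounded by the information it carries *about its route*. Visits may be dependent, and the coding may be nonlinear.

Secondly, we deduce a lower bound for universal stateless schemes. If $n$ nodes are each visited with conditional probability at most $q\le1/2$, then error $\epsilon\le1/16$ on exactly $(K+1)$-sparse unit vectors requires
$$\Omega\Big(\frac K\epsilon\,\log\frac{\epsilon n}{K}\,\log\frac1q\Big)\ \text{bits},\qquad\text{provided }\epsilon n\ge2K.$$
With known routes, the dependence on $1/\epsilon$ is only logarithmic.

Thirdly, we show that the factor $1/\epsilon$ persists for a public Haar basis, provided that routes seldom meet two nodes of the same short interval.

Finally, we match the universal lower bound by sampling raw readings, under the three route laws and in the parameter range of Section V. There, on the power-law model of [1] with $\alpha>1/2$, the optimal squared error from $B$ bits is $B^{-(2\alpha-1)/(2\alpha)}$ up to logarithms. A fixed tree achieves $B^{-(2\alpha-1)}$.

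Section II gives two motivating observations, and Section III sets up the model. Section IV presents the bounds, which Section V applies to concrete routings. Sections VI and VII discuss earlier work and open questions. The longer proofs are in the appendix.

## II. Observations

### A. The Full Header Is Too Long

Suppose a scheme recovers each vector $\pm e_j$ with mean squared error at most $1/2$. Unless some packet visits node $j$, the sink cannot know the sign. Hence every node is visited with probability at least $1/2$, and the ID lists contain at least $N/2$ entries in expectation. This is already the order of raw collection.

### B. A Sum Without a Header Can Be Blind

Let the readings be signs, and let a packet carry the parity of the signs it meets. On a fixed route through $n$ nodes, this one bit reacts to each of $n$ possible changes. A sink that can predict the field can thus check all $n$ readings at once. Compressive sensing relies on the same effect.

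Now let each node be visited independently with probability $1/2$. Unless all signs are positive, the parity is a fair coin. Lemma 1 will show that no other function of the route restores the effect.

## III. System Model and Design Overview

### A. Network Model

Node $j\in\{1,\dots,N\}$ holds one reading $U_j$. As in [1], a node may stand for a sensor in a given time slot. A *route* $P$ is a random sequence of distinct nodes. Its law is known and does not depend on the readings or the packet contents. Write $\pi_j=\Pr(j\in P)$ and $\pi=\min_j\pi_j$.

A *stateless scheme* uses a fixed number $L$ of packets with independent routes $P_1,\dots,P_L$. It also has a public random string $\omega$, independent of the routes. Packet $l$ arrives as a nonempty word $M_l$ of a prefix-free code. This word may be any function of
$$l,\quad\omega,\quad P_l,\quad(U_j)_{j\in P_l},\quad\text{and fresh private coins}.$$
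The sink computes $\hat U$ from $\omega$ and $\mathbf M=(M_1,\dots,M_L)$. On a class of data, the *cost* $B$ is the largest value of $E\sum_l|M_l|$, and the *error* is the largest value of $E\|\hat U-U\|_2^2$. All schemes are stateless unless we say otherwise.

***Uncertain Routes***: Let $V_1,\dots,V_T$ be disjoint node sets, called *stages*, each partitioned into *cells*. Put $V=\bigcup_tV_t$ and $S_t=P\cap V_t$. For $q\le1/2$, this system is *$q$-uncertain* if, almost surely, each $S_t$ lies within one cell and
$$\Pr(P\cap C\ne\emptyset\mid S_1,\dots,S_{t-1})\le q\quad\text{for every cell }C\subseteq V_t.\tag{1}$$
Let $\chi$ be the expected number of nodes of $P$ that share a cell with another node of $P$.

The routing is *$q$-uncertain on $n$ nodes* if it has such a system with $|V|=n$ and singleton cells. In that case $\chi=0$. Nothing is assumed about the route outside $V$.

### B. Data Model

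Let $\Psi$ be a real orthonormal basis, and let $\theta=\Psi^{\mathcal T}U$. The data are *$K$-sparse* if $\theta$ has at most $K$ nonzero entries. We write $\sigma_K(U)$ for the Euclidean distance to the nearest $K$-sparse vector. The *power-law class* of [1], with its constant normalized, is
$$|\theta|_{(i)}\le i^{-\alpha},\qquad i=1,\dots,N.\tag{2}$$
We take $\alpha>1/2$, so that $\|U\|_2=O(1)$ and $\sigma_K(U)^2=O(K^{1-2\alpha})$.

In a *universal* scheme, the packets do not depend on $\Psi$, the sink knows $\Psi$, and the guarantee holds for every $\Psi$.

*Notations*: Logarithms are binary. The vectors $x^j$ and $x^C$ are obtained from $x$ by negating coordinate $j$ or all coordinates in $C$. For distributions $F,F'$, put
$$\Delta(F,F')=\sum_m\frac{(F(m)-F'(m))^2}{F(m)+F'(m)},$$
with $0/0=0$.

### C. Design Overview

For the lower bounds, we hide a few small changes in a background that is sparse for the sink but looks random to a packet. Finding the changes requires sensitivity to many readings.

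***Key Issue***: A short message can be sensitive to many readings, as the parity example shows. Counting the bits of a message is therefore not enough. The proof must use the randomness of the route.

## IV. Design

### A. Sensitivity Requires Route Information

Consider one packet $M$, with $\omega$ fixed. Let $F_x$ be its law when the data equal $x$.

**Lemma 1** *Fix a $q$-uncertain system. Let $U$ be a random data vector with finitely many values, independent of the route and the coins. Suppose that $U^C$ has the same law as $U$ for every cell $C$. Then*
$$\sum_{j\in V}E\,\Delta(F_U,F_{U^j})\le\frac{384\,I(P;M\mid U)}{\log(1/q)}+6\chi.\tag{3}$$

The mutual information in (3) is conditioned on all the readings, so it measures only what the packet says about its route. In this sense, sensitivity is paid for in header bits, whatever the packet format.

For singleton cells, (3) is sharp up to the constant. Visit $n$ randomly signed readings independently with probability $q$, and report all visited nodes and signs. The left side is $2qn$, while $I(P;M\mid U)\le qn\log(e/q)$.

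### B. Lower Bound for Universal Schemes

**Theorem 1** *Suppose the routing is $q$-uncertain on $n$ nodes. Let $K\ge1$ and $2K/n\le\epsilon\le1/16$. Every universal stateless scheme with error at most $\epsilon$ on $(K+1)$-sparse unit vectors has cost*
$$B\ge2^{-14}\,\frac K\epsilon\,\log\frac{\epsilon n}{K}\,\log\frac1q.\tag{4}$$
*This holds even if all nonzero readings equal $\pm n^{-1/2}$ and all coefficients except one have magnitude at most $4\sqrt{\epsilon/K}$.*

The hard data are noiseless. For $n=N$ they also minimize the ratio $\|U\|_\infty/\|U\|_2$, which makes them the most favorable case for the guarantees in [1], [3].

### C. Lower Bound for a Public Basis

Theorem 1 uses a basis that the nodes do not know. The next result concerns a fixed class that everyone knows.

**Theorem 2** *Suppose a $q$-uncertain system has $K$ cells of $w\ge2$ nodes each. Consider the data that vanish outside the cells, equal $\pm(Kw)^{-1/2}$ inside them, and have constant sign on each cell apart from at most one node. Every stateless scheme with error at most $\epsilon=1/(2w)$ on this class has cost*
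$$B\ge\frac{K/\epsilon}{6144/\log(1/q)+96\chi}.\tag{5}$$

If $N$ is a power of two and the cells are intervals, these data have at most $4K$ jumps. Each jump affects at most one Haar wavelet per level. The data are therefore $(4K\log N+1)$-sparse in the Haar basis.

### D. Sampling-based Estimator

The upper bounds share a standard median decoder [1], [3], [17]. Let $L_2$ be the least odd integer exceeding $60\ln N$. Given $L_2$ vectors, the decoder takes the median of each $\Psi$-coefficient, keeps the $K$ medians of largest magnitude, and projects the result onto the unit ball.

**Lemma 2** *Let $\|U\|_2\le1$. Suppose the decoder receives independent copies of $v=U+a+z$, where $E\|a\|_2^2\le\eta$ and $E\langle z,\psi\rangle^2\le\eta/K$ for each basis vector $\psi$. Then*
$$E\|\hat U-U\|_2^2\le12\sigma_K(U)^2+540\eta+4N^{-3}.\tag{6}$$

The following scheme applies squared-magnitude sampling [16] along the routes.

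**Step 1**: Each node rounds its reading toward zero to a multiple of $1/N$. We continue to call it $U_j$.

**Step 2**: Send $L_2$ groups of $L_1=\lceil1/(\pi\epsilon)\rceil$ packets.

**Step 3**: When a packet reaches node $j$, the node appends the record $(j,U_j)$ with probability
$$t_j=\min\Big\{1,\frac{KU_j^2}{\epsilon L_1\pi_j}\Big\}.$$

**Step 4**: For each group, the sink forms $v$ by adding $U_j/(L_1\pi_jt_j)$ to coordinate $j$ for every record of $j$. It then runs the decoder.

**Theorem 3** *Let $\pi>0$ and $1/N\le\epsilon\le1$. For every route law, every $\Psi$ and every $\|U\|_2\le1$, this universal scheme satisfies $E\|\hat U-U\|_2^2=O(\sigma_K(U)^2+\epsilon)$ at cost*
$$O\Big(\frac K\epsilon\log^2N+\frac{\log N}{\pi\epsilon}\Big).\tag{7}$$

The visits within a route may be arbitrarily dependent. Packets only grow on their way, so no longer intermediate message is hidden by counting bits at the sink.

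## V. Evaluation

Our evaluation is analytical.

### A. Settings

We use three route laws, each with $\pi_j=\pi=1/W$ and $2\le W\le N$.

***Independent Visits***: Each node is visited independently. This is the model analyzed in [1], with uniform probabilities. Taking each node as a stage gives $q=1/W$ and $n=N$. With nonuniform probabilities, Theorem 1 applies to the nodes having $\pi_j\le q$.

***Mixed Layers***: There are $N/W$ layers of $W$ nodes. The route visits an independent uniform node in each layer. Taking the layers as stages gives $q=1/W$ and $n=N$.

***Ring Lattice***: There are $N/W$ rings of $W$ nodes around the sink. A packet starts uniformly in the outer ring. From position $i$ it moves to position $i$ or $i+1\pmod W$ of the next ring, with equal probability. Take every $\tau$-th ring as a stage, where $4\le\tau<W$. Every atom of a Binomial$(\tau,1/2)$ variable is at most $\tau^{-1/2}$, so we may take $q=\tau^{-1/2}$ and $n\ge N/\tau$.

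### B. Compared Algorithms

***Free Routes***: To isolate the price of the header, suppose the sink learns all routes at no cost. Put
$$\gamma=\max_{j\ne k}\frac{\Pr(j,k\in P)}{\pi_j\pi_k}.$$
Always $\gamma\le1/\pi$, and $\gamma\le1$ for independent visits and mixed layers. The following benchmark uses the familiar device of re-estimating a residual from fresh measurements [18].

**Proposition 1** *Let $\pi\ge1/N$ and $1/N\le\epsilon\le1$. With free routes, a universal scheme of signed sums achieves error $O(\sigma_K(U)^2+\epsilon)$ for $\|U\|_2\le1$ at cost*
$$O\big((\gamma K+1/\pi)\log^2N\,\log(2/\epsilon)\big).$$

Aggregation on a fixed tree corresponds to $\pi=\gamma=1$.

***Nodes with Memory***: Send packets in batches of $\lceil5\pi^{-1}\ln N\rceil$, and let each node add its term only to the first packet of a batch that reaches it. Except with probability $N^{-4}$, the batch total contains every term exactly once. This simulates the fixed tree at cost $O(\pi^{-1}K\log^3N\log(2/\epsilon))$, without ID lists. For small $\epsilon$ this beats (4), so statelessness cannot be dropped from Theorem 1.

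### C. Results

**Corollary 1** *Fix $\delta>0$ and $\alpha>1/2$, and let $N$ be large. Take any of the three route laws, with $N^\delta\le W\le K$. The least cost of a universal stateless scheme is as follows, with constants depending only on $\delta$ and $\alpha$.*

*(a) For error $\epsilon\le1/16$ on $K$-sparse unit vectors, where $K/\epsilon\le N^{1-\delta}$, it is*
$$\Theta\big((K/\epsilon)\log^2N\big).$$

*(b) For error $K^{1-2\alpha}$ on the class (2), where $K^{2\alpha}\le N^{1-\delta}$, it is*
$$\Theta\big(K^{2\alpha}\log^2N\big).$$

*With free routes, $O(K\log^3N)$ bits suffice in both cases under independent visits or mixed layers.*

*Proof:* For the ring lattice choose $\tau=\lfloor N^{\delta/2}\rfloor$. Under all three laws, both logarithms in (4) are then $\Omega(\log N)$. Theorem 1 with $K-1$ in place of $K$ gives the lower bound in (a).

For (b), apply Theorem 1 with $\epsilon=K^{1-2\alpha}$ and $K'=\lfloor cK\rfloor$. The hard data satisfy (2) when $c=c(\alpha)$ is small, since
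$$(16\epsilon/K')(K'+1)^{2\alpha}\le16\cdot4^\alpha c^{2\alpha-1}\le1.$$

The upper bounds follow from Theorem 3 and Proposition 1 after rescaling $U$, $K$ and $\epsilon$ by constants. The first term of (7) dominates because $K\ge1/\pi$. ∎

***Power-law Data***: The exponents fitted in [1] for forest and ocean temperature are about $0.82$ and $0.98$. At these values, the worst-case cost in (b) grows as $K^{1.64}$ and $K^{1.96}$, apart from logarithms. The error exponent $(2\alpha-1)/(2\alpha)$ is the one familiar from estimation in Gaussian noise [19]. An unknown route thus acts like noise even when the readings are exact.

***Public Haar Basis***: Take mixed layers with $N=W^2$, where $W\ge4$ is a power of two, and number the nodes layer by layer. Use $K=W$ half-layers as cells, so that $q=1/2$ and $\chi=0$. By Theorem 2, error $N^{-1/2}$ on data with $O(\sqrt N\log N)$ Haar coefficients requires $\Omega(N)$ bits. With free routes, Proposition 1 needs only $O(\sqrt N\log^4N)$ bits.

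## VI. Related Work

***Compressive data collection***: Sparse projections for WSNs were studied in [3], tree aggregation in [2], and the interaction with routing in [1], [4], [5]. Measurements constrained by a graph are treated in [6], [7]. The recovery guarantees in this line of work assume that the decoder has the measurement matrix. Our bounds charge for conveying it, and they also cover schemes that never convey it.

***Lower bounds for sparse recovery***: The bounds of [8], [9] count linear measurements with a known matrix. The factor $1/\epsilon$ in [9] comes from a noisy tail in the signal. Here it arises for exactly sparse signals, and Proposition 1 shows that the unknown routes cause it.

***Distributed estimation***: Gallager [10] treated protocol overhead as a source coding problem. Closer to our question is the CEO problem [11]. For its binary erasure version, Wagner and Anantharam [12] show that encoders must spend rate on their observation noise. The quantity $I(P;M\mid U)$ plays that role here.

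The closest analogue of Lemma 1 is the bound of Barnes and Özgür [13] on total Fisher information by mutual information; see also [14], [15]. Our variational step follows the spirit of that work. The relevant bounds in [13] and [14] assume a sub-Gaussian score and a bounded likelihood ratio, respectively. In our setting, the views of a packet under $x$ and $x^j$ have different supports, and visits are dependent. The new step is to use sign symmetry to express sensitivity through a martingale of the route.

***Sampling***: Daliri *et al.* [16] showed that squared-magnitude sampling matches linear sketches for additive inner product estimation. Theorem 3 adapts this idea to dependent routes. Our main contribution is the converse: in the range of Corollary 1, no universal stateless coding improves on it by more than a constant factor.

## VII. Conclusion and Future Work

We have determined the bit cost of universal stateless data collection under three random route laws, in the range of Corollary 1. In that range, sampling raw readings is optimal up to a constant factor. A larger gain requires leaving the model, for example through node memory, predictable routes, or many readings per visit that share one header.

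Three questions remain open. The bounds need not match when $K$ is much smaller than $1/\pi$. We do not know the optimal cost for nodes with memory. Finally, the price of the header depends on the basis when that basis is public. It can be polynomial for Haar wavelets, whereas Fourier-sparse data are recoverable from few uniform samples [20]. A characterization for every fixed basis would be of interest.

## References

[1] X.-Y. Liu, Y. Zhu, L. Kong, C. Liu, Y. Gu, A.V. Vasilakos, and M.-Y. Wu, "CDC: Compressive data collection for wireless sensor networks", *IEEE Trans. Parallel and Distributed Systems*, 2015.

[2] C. Luo, F. Wu, J. Sun, and C.W. Chen, "Compressive data gathering for large-scale wireless sensor networks", *ACM MobiCom*, 2009.

[3] W. Wang, M. Garofalakis, and K. Ramchandran, "Distributed sparse random projections for refinable approximation", *IPSN*, 2007.

[4] G. Quer, R. Masiero, D. Munaretto, M. Rossi, J. Widmer, and M. Zorzi, "On the interplay between routing and signal representation for compressive sensing in wireless sensor networks", *ITA Workshop*, 2009.

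[5] H. Zheng *et al.*, "Data gathering with compressive sensing in wireless sensor networks: A random walk based approach", *IEEE Trans. Parallel and Distributed Systems*, 2015.

[6] W. Xu, E. Mallada, and A. Tang, "Compressive sensing over graphs", *IEEE INFOCOM*, 2011.

[7] M. Wang, W. Xu, E. Mallada, and A. Tang, "Sparse recovery with graph constraints", arXiv:1207.2829.

[8] K. Do Ba, P. Indyk, E. Price, and D.P. Woodruff, "Lower bounds for sparse recovery", *SODA*, 2010.

[9] E. Price and D.P. Woodruff, "$(1+\epsilon)$-approximate sparse recovery", *FOCS*, 2011.

[10] R.G. Gallager, "Basic limits on protocol information in data communication networks", *IEEE Trans. Information Theory*, 1976.

[11] T. Berger, Z. Zhang, and H. Viswanathan, "The CEO problem", *IEEE Trans. Information Theory*, 1996.

[12] A.B. Wagner and V. Anantharam, "An infeasibility result for the multiterminal source-coding problem", arXiv:cs/0511103.

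[13] L.P. Barnes and A. Özgür, "Fisher information and mutual information constraints", arXiv:2102.05802.

[14] M. Braverman, A. Garg, T. Ma, H.L. Nguyen, and D.P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality", *STOC*, 2016.

[15] J. Acharya, C.L. Canonne, Z. Sun, and H. Tyagi, "Unified lower bounds for interactive high-dimensional estimation under information constraints", arXiv:2010.06562.

[16] M. Daliri, J. Freire, C. Musco, A. Santos, and H. Zhang, "Sampling methods for inner product sketching", arXiv:2309.16157.

[17] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments", *STOC*, 1996.

[18] A.C. Gilbert, Y. Li, E. Porat, and M.J. Strauss, "Approximate sparse recovery: Optimizing time and measurements", *STOC*, 2010.

[19] D.L. Donoho and I.M. Johnstone, "Minimax risk over $\ell_p$-balls for $\ell_q$-error", *Probability Theory and Related Fields*, 1994.

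[20] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements", *Communications on Pure and Applied Mathematics*, 2008.

# Appendix A: Proofs

### A. Lemma 1

*Proof:* Fix a cell $C$, data $x$ and a word $m$. For nonempty $S\subseteq C$, define
$$G_S(x,m)=\Pr(P\cap C=S,\ M=m\mid\text{data }x),\qquad d_S=G_S(x,m)-G_S(x^C,m).$$
A route that misses $C$ sees the same readings under $x$ and $x^C$. Hence
$$g:=\sum_Sd_S=F_x(m)-F_{x^C}(m).$$
Put $h=2\min\{F_x(m),F_{x^C}(m)\}$, so that $F_x(m)+F_{x^C}(m)=h+|g|$. Let
$$r(y)=\frac y{|y|+h},\qquad\kappa(y)=\frac{y^2}{|y|+h},\qquad\phi_S=r(d_S)+r(g),\qquad\Phi_C=\max_S\phi_S^2.$$
Then $|\phi_S|\le2$. Replacing $x$ by $x^C$ negates $\phi_S$ and preserves $\Phi_C$. Finally, set
$$D_C(x,m)=\sum_Sd_S\phi_S=\sum_S\kappa(d_S)+\kappa(g),\qquad D=E\sum_C\sum_mD_C(U,m).$$
The quantity $D$ is finite because $\kappa(y)\le|y|$.

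**Step 1: $D$ controls the sensitivity.** For $j\in C$, let $y=F_x(m)-F_{x^j}(m)$. We have
$$F_x(m)+F_{x^j}(m)\ge\max\{|y|,h/2\}\ge(|y|+h)/3.$$
Thus $\Delta(F_x,F_{x^j})\le3\sum_m\kappa(y)$.

A route with $P\cap C=\{j\}$ sees the same readings under $x^j$ and $x^C$. Therefore $y=d_{\{j\}}+y'$, where
$$\sum_m|y'|\le2\Pr(j\in P,\ |P\cap C|\ge2).$$
Since $\kappa$ is 1-Lipschitz, summing over $j$ gives
$$\sum_{j\in V}E\,\Delta(F_U,F_{U^j})\le3D+6\chi.\tag{8}$$

**Step 2: $D$ controls the test functions.** We claim that $(h+|g|)\Phi_C\le16D_C$. If $|g|\le h$, the inequality $h\,r(y)^2\le\kappa(y)$ gives
$$(h+|g|)\phi_S^2\le4h\big(r(d_S)^2+r(g)^2\big)\le4D_C.$$
If $|g|>h$, the claim follows from $\kappa(g)\ge(h+|g|)/4$ and $\Phi_C\le4$. By the symmetry of $U$,
$$E\sum_C\Phi_C(U,M)=\frac12E\sum_{C,m}\big(F_U(m)+F_{U^C}(m)\big)\Phi_C(U,m)\le8D.\tag{9}$$

**Step 3: $D$ is a correlation with the route.** For nonempty $S\subseteq C\subseteq V_t$, let $p_t(S)=\Pr(S_t=S\mid S_1,\dots,S_{t-1})$. This depends only on the route. Put
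$$\bar p_C=\sum_{S\subseteq C}p_t(S)\le q,\qquad R_C=\frac{\sum_{S\subseteq C}p_t(S)\phi_S}{1-\bar p_C},$$
with both sums over nonempty $S$. With $\phi_\emptyset=0$, define
$$Z(P,x,m)=\sum_t\Big[\phi_{S_t}-\sum_{C\subseteq V_t}\mathbf 1\{P\cap C=\emptyset\}R_C\Big].\tag{10}$$

Condition on a route that misses $C$. Then $(U,M)$ and $(U^C,M)$ have the same law, while $R_C$ changes sign between them. Each subtracted term in $Z(P,U,M)$ therefore has mean zero. Using the symmetry once more,
$$EZ(P,U,M)=E\sum_{C,S,m}G_S(U,m)\phi_S(U,m)=\frac12E\sum_{C,S,m}d_S\phi_S=\frac D2.\tag{11}$$

**Step 4: $Z$ is a martingale under the route law.** Fix $(x,m)$ and draw $P$ from its unconditional law. Let $E_t$ denote expectation given $S_1,\dots,S_{t-1}$. Set $\xi(\emptyset)=0$ and $\xi(S)=\phi_S+R_C$ for nonempty $S\subseteq C$. Then
$$E_t\xi(S_t)=\sum_{C\subseteq V_t}\big[(1-\bar p_C)R_C+\bar p_CR_C\big]=\sum_{C\subseteq V_t}R_C.$$
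Since $S_t$ meets at most one cell, the $t$-th bracket in (10) equals $\xi(S_t)-E_t\xi(S_t)$.

As $q\le1/2$, we have $|R_C|\le\sqrt{\Phi_C}$. Consequently $|\xi|\le4$ and $E_t\xi^2\le4q\sum_{C\subseteq V_t}\Phi_C$. For $\lambda>0$,
$$\ln E_te^{\lambda(\xi-E_t\xi)}\le E_t\big(e^{\lambda\xi}-1-\lambda\xi\big)\le2q\lambda^2e^{4\lambda}\sum_{C\subseteq V_t}\Phi_C(x,m).$$
The right side does not depend on the route. Iterating over $t$ yields
$$\ln Ee^{\lambda Z(P,x,m)}\le2q\lambda^2e^{4\lambda}\sum_C\Phi_C(x,m).\tag{12}$$

**Step 5: change of measure.** We use the variational inequality $E_\nu f\le\mathrm{KL}(\nu\|\mu)+\ln E_\mu e^f$, with KL in nats. Take $\mu$ to be the route law, $\nu$ the law of $P$ given $(U,M)=(x,m)$, and $f=\lambda Z$. Since $P$ is independent of $U$, the divergence averages to $I(P;M\mid U)\ln2$. By (9), (11) and (12),
$$\lambda D/2\le I(P;M\mid U)\ln2+16q\lambda^2e^{4\lambda}D.$$
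Choose $\lambda=\ln(1/q)/32$. Then
$$64q\lambda e^{4\lambda}=2q^{7/8}\ln(1/q)\le\frac{16}{7e}<1,$$
so the last term is at most $\lambda D/4$. Hence $D\le128\,I(P;M\mid U)/\log(1/q)$, and (8) gives (3). ∎

***Extension to All Packets***: Let $Q_x$ be the law of $\mathbf M$ given $\omega$ and data $x$. Statelessness makes it a product law. The quantity $\sum_m(\sqrt{F(m)}-\sqrt{F'(m)})^2$ is subadditive over products and lies between $\Delta/2$ and $\Delta$. Thus $\Delta$ for a product is at most twice the sum over its factors.

The code is prefix-free, so $I(P_l;M_l\mid U,\omega)\le H(M_l\mid U,\omega)\le E|M_l|$. The words are nonempty, so $L\le B$. Applying Lemma 1 to each packet and averaging over $\omega$ gives
$$\sum_{j\in V}E\,\Delta(Q_U,Q_{U^j})\le B\Big(\frac{768}{\log(1/q)}+12\chi\Big).\tag{13}$$

### B. Theorem 1

*Proof:* Choose a power of two $\ell$ with $8\epsilon n/K\le\ell<16\epsilon n/K$. Then $\ell\ge16$, and $\rho=K\ell/n$ satisfies $8\epsilon\le\rho<16\epsilon\le1$. Fix an $\ell\times\ell$ Hadamard matrix, and draw the following independently:

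- uniform signs $X\in\{\pm1\}^V$;
- uniformly random disjoint ordered blocks $A_1,\dots,A_K\subseteq V$ of size $\ell$;
- uniform rows $Y_1,\dots,Y_K$ of the Hadamard matrix.

Write $\mathcal A=(A_1,\dots,A_K)$ and $A=\bigcup_bA_b$. Let $U=X/\sqrt n$ on $V$ and $U=0$ elsewhere. Put $g_b=X_{A_b}\circ Y_b$, where $\circ$ is the entrywise product.

We build $\Psi$ from $\Sigma=(\mathcal A,X_{V\setminus A},g_1,\dots,g_K)$. Its first vector $\psi_0$ is the normalized restriction of $X$ to $V\setminus A$. For each block $b$ and each Hadamard row $y$, it contains $\psi_{b,y}=g_b\circ y/\sqrt\ell$, supported on $A_b$. These vectors are orthonormal, and we complete them to a basis by a fixed rule. Then
$$U=\sqrt{1-\rho}\,\psi_0+\sqrt{\ell/n}\sum_b\psi_{b,Y_b}.$$
So $U$ has the form stated in the theorem. Give the sink all of $\Sigma$. Since $X_A$ is uniform, $Y=(Y_1,\dots,Y_K)$ is independent of $(\Sigma,\omega)$.

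*The sink must learn much about $Y$.* On block $b$, the $\ell$ candidates for $U$ have pairwise squared distance $2\ell/n$. Decode $Y_b$ by choosing the candidate nearest to $\hat U$. A wrong choice forces squared error at least $\ell/(2n)$ on that block. The expected fraction of wrong blocks is therefore at most $2\epsilon/\rho\le1/4$. Fano's inequality, applied to each block, gives
$$I(Y;\mathbf M\mid\Sigma,\omega)\ge K\big(\tfrac34\log\ell-1\big)\ge\tfrac K2\log\ell.\tag{14}$$

*The packets say little about $Y$.* By universality, $(X,\mathbf M,\omega)$ is independent of $(\mathcal A,Y)$. Therefore
$$\begin{aligned}I(Y;\mathbf M\mid\Sigma,\omega)&\le I(Y,g_1,\dots,g_K;\mathbf M\mid\mathcal A,X_{V\setminus A},\omega)\\&=I(X_A;\mathbf M\mid\mathcal A,X_{V\setminus A},\omega)\\&\le\rho\sum_{j\in V}I(X_j;\mathbf M\mid X_{V\setminus\{j\}},\omega).\end{aligned}$$
For the last line, expand by the chain rule. The signs are independent, so conditioning on the remaining signs can only increase each term. Then use $\Pr(j\in A)=\rho$.

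If a fair bit selects between two laws $F$ and $F'$, a sample carries at most $\Delta(F,F')/2$ bits about it. This follows from the binary entropy bound $H_2(p)\ge4p(1-p)$. By (13) with $\chi=0$,
$$I(Y;\mathbf M\mid\Sigma,\omega)\le\frac{384\rho B}{\log(1/q)}\le\frac{6144\,\epsilon B}{\log(1/q)}.$$
Comparing with (14) and using $\ell\ge\epsilon n/K$ proves (4). ∎

### C. Theorem 2

*Proof:* Let $\beta=(Kw)^{-1/2}$. Independently for each cell $C$, draw a uniform sign $c_C$ and an exceptional node $J_C$. With probability $1/2$ there is no exceptional node, and otherwise $J_C$ is uniform in $C$. Set $U=c_C\beta$ on $C$, with the sign reversed at $J_C$. This law is invariant under negating any cell.

Fix $j\in C$ and write $\Delta_j=E\,\Delta(Q_U,Q_{U^j})$. Condition on $\omega$, all cell signs, and the exceptional nodes of the other cells. Let $x$ be the resulting data when $C$ has no exceptional node. The data equal $x$ with probability $1/2$ and $x^j$ with probability $1/(2w)$.

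For any estimate $y$ of $U_j$, we have $(y-\beta)^2+(y+\beta)^2\ge2\beta^2$. Hence
$$E(\hat U_j-U_j)^2\ge\frac{\beta^2}{w}\,E\sum_m\min\{Q_x(m),Q_{x^j}(m)\}.$$
By Cauchy–Schwarz, total variation distance is at most $\sqrt{\Delta/2}$. Also $E\,\Delta(Q_x,Q_{x^j})\le2\Delta_j$, because $C$ has no exceptional node with probability $1/2$. The right side above is thus at least $(\beta^2/w)(1-\sqrt{\Delta_j})$.

Summing over the $Kw$ nodes and using concavity,
$$\frac1{2w}\ge E\|\hat U-U\|_2^2\ge\frac1w\Bigg(1-\sqrt{\frac{\sum_j\Delta_j}{Kw}}\Bigg).$$
Therefore $\sum_j\Delta_j\ge Kw/4=K/(8\epsilon)$, and (13) gives (5). ∎

### D. Lemma 2

*Proof:* Work in $\Psi$-coordinates, and put $\zeta=4\sqrt{\eta/K}$. In each copy, $\Pr(|z_i|>\zeta)\le1/16$. By Hoeffding's inequality and a union bound, the following holds except with probability $Ne^{-9L_2/128}\le N^{-3}$: for every $i$, fewer than $L_2/4$ copies have $|z_i|>\zeta$. Assume this event.

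Let $b_i$ be the root mean square of $a_i$ over the copies, so that $E\|b\|_2^2\le\eta$. At most $L_2/4$ copies have $|a_i|>2b_i$. The median $\tilde\theta_i$ therefore satisfies $|\tilde\theta_i-\theta_i|\le2b_i+\zeta$. On any set of at most $K$ coordinates, $\tilde\theta-\theta$ has norm at most
$$\mathcal E=2\|b\|_2+4\sqrt\eta.$$

Let $S$ and $\hat S$ index the $K$ largest magnitudes in $\theta$ and $\tilde\theta$. Then
$$\|\theta_{S\setminus\hat S}\|_2\le\|\tilde\theta_{S\setminus\hat S}\|_2+\mathcal E\le\|\tilde\theta_{\hat S\setminus S}\|_2+\mathcal E\le\sigma_K(U)+2\mathcal E.$$
It follows that $\|\tilde\theta_{\hat S}-\theta\|_2\le2\sigma_K(U)+3\mathcal E$. The square of this bound is at most
$$12\sigma_K(U)^2+108\|b\|_2^2+432\eta.$$
Projection onto the unit ball does not increase the error. It also limits the squared error to $4$ on the exceptional event. Taking expectations gives (6). ∎

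### E. Theorem 3

*Proof:* Rounding keeps $U$ in the unit ball and moves it by at most $N^{-1/2}\le\sqrt\epsilon$. It changes $\sigma_K(U)$ by no more than this. It thus suffices to treat the rounded vector. Nodes with $U_j=0$ contribute nothing.

In one group, let $n_j\sim\mathrm{Binomial}(L_1,\pi_j)$ count the visits to $j$. Write $v=U+a+z$, where
$$a_j=\Big(\frac{n_j}{L_1\pi_j}-1\Big)U_j,\qquad E\|a\|_2^2\le\sum_j\frac{U_j^2}{L_1\pi_j}\le\epsilon.$$
Given the routes, the $z_j$ are independent and centered. Moreover,
$$Ez_j^2=\frac{(1-t_j)U_j^2}{L_1\pi_jt_j}\le\frac\epsilon K,$$
where the middle expression vanishes if $t_j=1$. Thus $E\langle z,\psi\rangle^2\le\epsilon/K$ for every unit vector $\psi$, and Lemma 2 applies with $\eta=\epsilon$.

A group contains $\sum_jL_1\pi_jt_j\le K/\epsilon$ records in expectation. Each record takes $O(\log N)$ bits, including a continuation flag. Each packet needs one further bit to terminate. Multiplying by $L_2$ gives (7). ∎

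### F. Proposition 1

*Proof:* Each node rounds $U_j/\sqrt{\pi_j}$ toward zero to a multiple of $1/N$. This moves $U$ by at most $N^{-1/2}$, so we again treat the rounded vector.

A packet carries $\langle f,U\rangle$, where $f_j=r_j\mathbf 1\{j\in P\}/\sqrt{\pi_j}$ and the $r_j$ are fresh independent public signs. This value takes $O(\log N)$ bits. The sink knows $f$ because routes are free.

Proceed in rounds, starting from $U'=0$. With $d=U-U'$, the sink uses each fresh group of $L_1$ packets to compute
$$v=U'+\frac1{L_1}\sum_lf^{(l)}\langle f^{(l)},d\rangle=U+a+z.$$
Here $a_j=(n_j/(L_1\pi_j)-1)d_j$ comes from the diagonal terms of the matrices $f^{(l)}(f^{(l)})^{\mathcal T}$, and $z$ comes from the other terms. Given the earlier rounds, $E\|a\|_2^2\le\|d\|_2^2/(L_1\pi)$. Orthogonality of the sign products gives
$$E\langle z,\psi\rangle^2\le\frac\gamma{L_1}\sum_{j<k}(\psi_jd_k+\psi_kd_j)^2\le\frac{2\gamma\|d\|_2^2}{L_1}.$$

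Take $L_1=\lceil1080\max\{1/\pi,2\gamma K\}\rceil$, and let the decoder produce the next $U'$ from $L_2$ groups. By Lemma 2, its conditional mean squared error is at most
$$12\sigma_K(U)^2+\|d\|_2^2/2+4N^{-3}.$$
After $\lceil\log(2/\epsilon)\rceil$ rounds, the error is at most $24\sigma_K(U)^2+\epsilon+8N^{-3}$. Each round uses $L_1L_2$ packets, which gives the stated cost. The rounds take place entirely at the sink, so no feedback is needed. ∎
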